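\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{hyperref}

\newtheorem{proposition}{\scshape Proposition}
\newtheorem{lemma}{\scshape Lemma}
\theoremstyle{definition}
\newtheorem{exa}{\scshape Example}
\newtheorem{case}{\scshape Case}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ex}{\mathbb{E}}

\title{\large\bf A Short Convex Hull Proof for Least Cost Influence Maximization on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Least cost influence maximization asks for the cheapest incentives that make a behavior spread through a social network. For trees with equal influence and 100\% adoption, Chen, Pasiliao and Boginski described the convex hull of the feasible solutions by adding one inequality per node to the linear programming relaxation. We give a short, self-contained proof of this description. The arc values of a fractional solution are laid out as intervals on a line, and one randomly shifted copy of the integers selects a feasible solution whose mean is the given point. The construction writes every point of the hull of an $n$-node tree as a convex combination of at most $n$ feasible solutions. We then determine exactly which of the added inequalities define facets, which corrects the original criterion at leaves. We also give the exact condition on the adoption level under which the $(U,C)$ inequalities of the same authors are valid.
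\end{abstract}

\section{Introduction}
People often adopt a product or an opinion once enough of their acquaintances have done so. Granovetter \cite{granovetter} modeled this behavior by giving each person a threshold, and Kempe et al.\ \cite{kempe} studied how to choose the first adopters in such models. In the \emph{least cost influence maximization (LCIM)} problem, part of each threshold can be met by a payment, and a prescribed share of the network must be activated at minimum total expense.

The problem is best understood on a tree in which every node must be activated and all neighbors of a node influence it equally. Cordasco et al.\ \cite{cordasco} find the optimal cost on unweighted trees; see also the recent work of Como et al.\ \cite{como}. G\"unne\c{c} et al.\ \cite{gunnec} give a totally unimodular formulation with additional variables for three types of incoming influence. Chen et al.\ \cite[Proposition 12]{chen} describe the convex hull in the original variables, and this is the result that we reprove. Their argument identifies the added inequalities with the lifted knapsack inequalities of Marchand and Wolsey \cite{marchand} and then treats three cases according to the incentive paid to a node. These cases cover the minimal incentives of integer solutions, so one would still have to exclude other values at an extreme point.

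A complete proof can also be assembled from general results. The constraints on an orientation and its indegrees are totally unimodular, as recorded by Borsik and Madarasi \cite{borsik}, and the Hoffman--Kruskal theorem \cite{hoffman} can be combined with Meyer's interpolation of separable convex costs \cite{meyer}. Total unimodularity can be replaced by the dependent rounding of Gandhi et al.\ \cite{gandhi}, which repeatedly modifies a fractional solution along paths and cycles. We show that on a tree the required convex combination can be written down directly.

\subsection{Notation and problem definition}
We use the notation of \cite{chen}. Let $G=(V,E)$ be a tree on $n\ge2$ nodes, with each edge represented by two opposite arcs. Node $i$ has a set $N(i)$ of $v_i$ neighbors and a threshold $h_i$, and each neighbor can exert influence $d_i$ on it, where $0<d_i\le h_i$. The variable $x_i$ is the incentive paid to $i$, and $y_{ji}$ indicates whether $j$ influences $i$. Write
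\[
t_i(y)=\sum_{j\in N(i)}y_{ji}.
\]
Let $\mathcal R$ be the polyhedron defined by
\begin{subequations}\label{R}
\begin{align}
&x_i+d_i\,t_i(y)\ge h_i \quad \forall i\in V,\label{Ra}\\
&y_{ij}+y_{ji}=1 \quad \forall (i,j)\in E,\label{Rb}\\
&x\ge0,\quad y\ge0,\label{Rc}
\end{align}
\end{subequations}
and let $\mathcal S$ consist of the points of $\mathcal R$ with binary $y$. The problem is to minimize $\sum_i x_i$ over $\mathcal S$. Put $\sigma_i=\lceil h_i/d_i\rceil$ and $g_i=h_i-(\sigma_i-1)d_i$, so that $0<g_i\le d_i$. The inequality that Chen et al.\ add at node $i$ is
\begin{equation}\label{cut}
x_i+g_i\,t_i(y)\ge g_i\sigma_i .
\end{equation}
They write its coefficient as $\min\{g_i,d_i\}$, which equals $g_i$.

\subsection{Main contributions}
We prove that \eqref{R} and \eqref{cut} describe $\conv(\mathcal S)$. The proof needs only the maximum of three linear functions and the number of grid points in an interval. It uses no lifting, extreme points, total unimodularity or iterated rounding, and it relies on no cited result. The facets are then identified with a single test point.

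The ingredients are classical. Inequality \eqref{cut} is a mixed-integer rounding inequality \cite{nemhauser}, and we read it as an interpolation, as in \cite{meyer}. Selecting consecutive intervals with a shifted grid is Madow's systematic sampling \cite{madow}. Proving a convex hull description by representing variables as sets is Zuckerberg's method \cite{zuckerberg}. Gupte et al.\ \cite{gupte} simplified that method and used it with consecutive intervals, and B\"armann and Schneider \cite{barmann} extended it to general convex sets. Our contribution is the layout of the intervals along the tree, which lets one grid serve all edges and all nodes at once.

The other principal result of \cite{chen} concerns the $(U,C)$ inequalities for graphs with cycles. It does not hold in the generality stated there, and we give a short proof of a corrected version.

\subsection{Outline}
Section \ref{sec:node} treats a single node. Section \ref{sec:hull} proves the convex hull description and the facet conditions. Section \ref{sec:cycle}, which is independent of the others, deals with the $(U,C)$ inequalities, and Section \ref{sec:end} concludes.

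\section{Valid inequalities for a single node}\label{sec:node}
The three lower bounds on $x_i$ in \eqref{Ra}, \eqref{cut} and \eqref{Rc} together say that $x_i\ge f_i(t_i(y))$, where
\[
f_i(t)=\max\{h_i-d_it,\ g_i(\sigma_i-t),\ 0\}.
\]

\begin{lemma}\label{lem:f}
The function $f_i$ is affine between any two consecutive integers, and $f_i(t)=\max\{h_i-d_it,0\}$ for integer $t$. In particular, inequality \eqref{cut} is valid for $\mathcal S$.
\end{lemma}

\begin{proof}
The three lines have slopes $-d_i\le-g_i<0$. The first two agree at $\sigma_i-1$ and the last two agree at $\sigma_i$. Hence the maximum is attained by the first for $t\le\sigma_i-1$, by the second for $\sigma_i-1\le t\le\sigma_i$, and by the third for $t\ge\sigma_i$. Both breakpoints are integers, and every integer lies in the first or the third range.
\end{proof}

\section{The convex hull under equal influence and 100\% adoption}\label{sec:hull}
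To decompose a fractional point, we round $y$ without changing its mean and without moving any $t_i(y)$ past an integer. By Lemma \ref{lem:f}, such a rounding also preserves the mean of every $f_i(t_i(y))$.

\subsection{Complete linear description}
Let $\theta$ be uniformly distributed on $[0,1)$, and call the elements of $\theta+\mathbb Z$ \emph{grid points}. All intervals below have the form $[a,a+\ell)$ with $\ell\ge0$. When $\ell=0$, both ends are at $a$.

\begin{lemma}\label{lem:grid}
An interval of length $\ell$ always contains $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$ grid points, and the expected number is $\ell$.
\end{lemma}

\begin{proof}
Cut off $\lfloor\ell\rfloor$ intervals of length one, each of which contains exactly one grid point. The remainder, which may be empty, contains one grid point with probability $\ell-\lfloor\ell\rfloor$ and none otherwise.
\end{proof}

\begin{proposition}[{\cite[Proposition 12]{chen}}]\label{prop:hull}
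We have
\[
\conv(\mathcal S)=\{(x,y)\in\mathcal R:\ x_i+g_i\,t_i(y)\ge g_i\sigma_i\quad\forall i\in V\}.
\]
\end{proposition}

\begin{proof}
The right side is convex, and it contains $\mathcal S$ by Lemma \ref{lem:f}. Conversely, let $(x,y)$ belong to the right side, so that $x_i\ge f_i(t_i(y))$ for all $i$.

Root the tree and visit each node after its parent. At node $i$, lay intervals $I_{ji}$ of lengths $y_{ji}$, $j\in N(i)$, end to end from left to right. If $i$ is the root, start at $0$. If $i$ has parent $p$, then $I_{ip}$ has already been laid; start at its right end, and lay $I_{pi}$ first. In this way the two intervals of an edge partition an interval of length $1$, by \eqref{Rb}, and the intervals laid at node $i$ partition an interval of length $t_i(y)$.

Let $Y_{ji}$ be the number of grid points in $I_{ji}$. Lemma \ref{lem:grid}, applied to an arc, an edge and a node in turn, gives
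\[
\Ex\,Y_{ji}=y_{ji},\qquad Y_{ij}+Y_{ji}=1,\qquad
t_i(Y)\in\{\lfloor t_i(y)\rfloor,\lceil t_i(y)\rceil\}.
\]
In particular, $Y$ is binary. Set
\[
X_i=f_i(t_i(Y))+x_i-f_i(t_i(y)).
\]
Then $X_i\ge f_i(t_i(Y))$, so $(X,Y)\in\mathcal S$. Since $f_i$ is affine between $\lfloor t_i(y)\rfloor$ and $\lceil t_i(y)\rceil$, we have $\Ex f_i(t_i(Y))=f_i(t_i(y))$. Therefore $\Ex(X,Y)=(x,y)$. As $(X,Y)$ takes finitely many values, this expresses $(x,y)$ as a convex combination of points of $\mathcal S$.
\end{proof}

The combination has at most $n$ terms. Indeed, every interval starts at $0$ or at the right end of an earlier one, and the right end of $I_{pi}$ is the left end of $I_{ip}$ plus $1$. Hence every endpoint is congruent modulo $1$ to $0$ or to the right end of one of the $n-1$ intervals $I_{ip}$. These residues cut $[0,1)$ into at most $n$ intervals, and $(X,Y)$ is constant while $\theta$ stays in one of them.

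\begin{exa}\label{ex}
Take the tree with edges $\{1,2\},\{1,3\},\{2,4\},\{2,5\}$ and root $1$. Let $h=(3,4,1,1,1)$ and $d=(2,3,1,1,1)$, and consider the point
\[
x=(0.7,\,0.6,\,0.6,\,0.5,\,0.6),\qquad
(y_{21},y_{31},y_{42},y_{52})=(0.7,\,0.6,\,0.5,\,0.6).
\]
The intervals laid at node 1, at node 2 and at the leaves are, row by row,
\begin{align*}
I_{21}&=[0,0.7), & I_{31}&=[0.7,1.3),\\
I_{12}&=[0.7,1), & I_{42}&=[1,1.5), & I_{52}&=[1.5,2.1),\\
I_{13}&=[1.3,1.7), & I_{24}&=[1.5,2), & I_{25}&=[2.1,2.5).
\end{align*}
Table \ref{tab} lists the resulting feasible solutions.
\begin{table}[H]
\caption{The convex combination in Example \ref{ex}}\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
$\theta$ & weight & arcs with $Y=1$ & $X$\\ \midrule
$[0,0.1)$ & 0.1 & $(2,1),(3,1),(4,2),(5,2)$ & $(0,0,1,1,1)$\\
$[0.1,0.3)$ & 0.2 & $(2,1),(3,1),(4,2),(2,5)$ & $(0,1,1,1,0)$\\
$[0.3,0.5)$ & 0.2 & $(2,1),(1,3),(4,2),(2,5)$ & $(1,1,0,1,0)$\\
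$[0.5,0.7)$ & 0.2 & $(2,1),(1,3),(2,4),(5,2)$ & $(1,1,0,0,1)$\\
$[0.7,1)$ & 0.3 & $(1,2),(3,1),(2,4),(5,2)$ & $(1,0,1,0,1)$\\
\bottomrule
\end{tabular}
\end{table}
\end{exa}

\subsection{Facet-defining conditions}
Call a facet of $\conv(\mathcal S)$ \emph{new} if no inequality of \eqref{R} defines it.

\begin{proposition}\label{prop:facet}
Inequality \eqref{cut} at node $i$ defines a facet of $\conv(\mathcal S)$ if and only if $g_i=d_i$ or $\sigma_i\le v_i$. It defines a new facet if and only if $g_i<d_i$ and $2\le\sigma_i\le v_i$.
\end{proposition}

\begin{proof}
Let every arc have value $\frac12$, and let $x_k=h_k+1$ for all $k$. Since $f_k(t)\le f_k(0)=h_k$ for $t\ge0$, this point satisfies all inequalities in \eqref{R} and \eqref{cut} strictly. By Proposition \ref{prop:hull}, the affine hull of $\mathcal S$ is therefore given by \eqref{Rb}.

\begin{case}
Suppose that $g_i=d_i$ or $\sigma_i\le v_i$. Let $\tau=\min\{\sigma_i,v_i\}-\frac12$, so that $0<\tau<v_i$. Modify the point above by setting
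\[
x_i=g_i(\sigma_i-\tau)>0,\qquad y_{ji}=1-y_{ij}=\tau/v_i\quad\forall j\in N(i).
\]
Now \eqref{cut} is tight at $i$, and every other inequality is strict, except possibly \eqref{Ra} at $i$. If $g_i=d_i$, then \eqref{Ra} and \eqref{cut} are the same inequality. If $g_i<d_i$, then $\tau=\sigma_i-\frac12$ and \eqref{Ra} has slack $(d_i-g_i)/2>0$. In either case, all nearby points that satisfy \eqref{Rb} and make \eqref{cut} tight at $i$ lie in $\conv(\mathcal S)$. Thus \eqref{cut} defines a facet, which is new exactly when $g_i<d_i$.
\end{case}

\begin{case}
Suppose that $g_i<d_i$ and $\sigma_i>v_i$. On $\mathcal R$ we have $t_i(y)\le v_i\le\sigma_i-1$, and hence
\[
x_i\ge h_i-d_i\,t_i(y)\ge g_i(\sigma_i-t_i(y)),
\]
where the last inequality is strict unless $t_i(y)=\sigma_i-1$. Equality in \eqref{cut} therefore forces $x_i=g_i$ and $y_{ji}=1$ for all $j\in N(i)$. This adds at least two independent equations to \eqref{Rb}, so the face is not a facet.
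\end{case}

Finally, $g_i<d_i$ implies $\sigma_i\ge2$, because $\sigma_i=1$ gives $g_i=h_i\ge d_i$.
\end{proof}

The criterion in \cite[Proposition 12]{chen} is that $g_i<d_i$ and $\sigma_i\ge2$. It refers to new facets, since its proof rules out the other cases on the ground that \eqref{cut} coincides with \eqref{Ra}. That paper assumes $v_id_i>h_i$ whenever $v_i\ge2$, which gives $\sigma_i\le v_i$. Proposition \ref{prop:facet} thus proves the criterion at every node other than a leaf. At a leaf the additional condition is needed. For $h_i=3$ and $d_i=2$, inequality \eqref{cut} reads $x_i+y_{ji}\ge2$, which is the sum of $x_i+2y_{ji}\ge3$ and $-y_{ji}\ge-1$.

\section{Valid inequalities on graphs with cycles}\label{sec:cycle}
Now let $G$ be any bidirectional graph with influence weights $d_{ji}$. A binary variable $z_i$ indicates whether node $i$ is active, and at least $b$ nodes must be active. The feasible set $\mathcal Q$ of \cite{chen} consists of the points with $x\ge0$ and binary $y,z$ such that the arcs with $y_{ji}=1$ contain no directed cycle and
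\[
x_i+\sum_{j\in N(i)}d_{ji}y_{ji}\ge h_iz_i,\qquad
y_{ij}+y_{ji}\le z_i,\qquad \sum_{k\in V}z_k\ge b
\]
for all $i\in V$ and $(i,j)\in E$.

Fix a directed cycle $C$ with node set $V(C)$, and a subset $U\subseteq V(C)$. For each $i\in U$, take a valid inequality $s_i\ge0$ and a number $\omega_i$ of the form
\[
s_i=x_i+\sum_{j\in N(i)}\alpha_{ji}y_{ji}-\beta_iz_i,\qquad
\omega_i=h_i-\beta_i+\sum_{j\in N(i)\setminus V(C)}(\alpha_{ji}-d_{ji}).
\]
We assume that $\alpha_{ji}\le d_{ji}$, as is the case for the cover and packing inequalities used in \cite{chen}, and that $\omega_i>0$. After division by a positive constant, the $(U,C)$ inequality is
\begin{equation}\label{uc}
\sum_{i\in U}\frac{s_i}{\omega_i}+\sum_{(j,i)\in C:\,i\notin U}(z_i-y_{ji})\ge1.
\end{equation}
Proposition 9 of \cite{chen} asserts its validity with no condition on $b$. The underlying observation, due to Fischetti et al.\ \cite{fischetti}, is that the first node activated on a cycle gets no help from the cycle. This requires the cycle to have an active node.

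\begin{proposition}\label{prop:uc}
Inequality \eqref{uc} is valid for $\mathcal Q$ if and only if $b>n-|V(C)|$. If its right side is replaced by $z_k$ for any $k\in V(C)$, it is valid for every $b$.
\end{proposition}

\begin{proof}
Every term on the left of \eqref{uc} is nonnegative on $\mathcal Q$. Suppose that $C$ has an active node. The arcs with value $1$ join active nodes and contain no directed cycle, so some active $i\in V(C)$ has $y_{ji}=0$ for all $j\in N(i)\cap V(C)$. If $i\notin U$, its term equals $1$. If $i\in U$, its term is at least $1$, because
\[
s_i\ge h_i-\beta_i+\sum_{j\in N(i)\setminus V(C)}(\alpha_{ji}-d_{ji})y_{ji}\ge\omega_i.
\]
This proves the second assertion. It also proves \eqref{uc} when $b>n-|V(C)|$, since $C$ must then have an active node.

If $b\le n-|V(C)|$, activate exactly the nodes outside $C$, and take $y=0$ and $x_i=h_iz_i$ for all $i$. This point lies in $\mathcal Q$ and makes the left side of \eqref{uc} zero.
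\end{proof}

\section{Conclusion}\label{sec:end}
On a tree, the arc values of a fractional solution can be laid out so that each edge and each node occupies one interval. Counting the points of a shifted grid in these intervals proves the convex hull description of Chen et al.\ and gives an explicit decomposition into at most $n$ feasible solutions. The layout has no means of controlling the number of active nodes, so it does not settle their question about the convex hull under an arbitrary adoption rate.

\begin{thebibliography}{99}
\small
\bibitem{granovetter} M. Granovetter. Threshold models of collective behavior. \emph{American Journal of Sociology}, 83:1420--1443, 1978.

\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD 2003}, pages 137--146, 2003.

\bibitem{cordasco} G. Cordasco, L. Gargano, A. A. Rescigno, and U. Vaccaro. Optimizing spread of influence in weighted social networks via partial incentives. arXiv:1512.06372, 2015.

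\bibitem{como} G. Como, S. Durand, and F. Fagnani. Intervention problems in the linear threshold model: a general formulation and new results. arXiv:2609.17146, 2026.

\bibitem{gunnec} D. G\"unne\c{c}, S. Raghavan, and R. Zhang. Least-cost influence maximization on social networks. \emph{INFORMS Journal on Computing}, 32(2):289--302, 2020.

\bibitem{chen} C.-L. Chen, E. L. Pasiliao, and V. Boginski. A polyhedral approach to least cost influence maximization in social networks. arXiv:2205.01274, 2022. All statements and numbers cited here refer to the arXiv version.

\bibitem{marchand} H. Marchand and L. A. Wolsey. The 0-1 knapsack problem with a single continuous variable. \emph{Mathematical Programming}, 85:15--33, 1999.

\bibitem{borsik} N. A. Borsik and P. Madarasi. Separable convex optimization over indegree polytopes. arXiv:2509.06182, 2025.

\bibitem{hoffman} A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In \emph{Linear Inequalities and Related Systems}, pages 223--246. Princeton University Press, 1956.

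\bibitem{meyer} R. R. Meyer. A class of nonlinear integer programs solvable by a single linear program. \emph{SIAM Journal on Control and Optimization}, 15:935--946, 1977.

\bibitem{gandhi} R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53(3):324--360, 2006.

\bibitem{nemhauser} G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0--1 mixed integer programs. \emph{Mathematical Programming}, 46:379--390, 1990.

\bibitem{madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem{zuckerberg} M. Zuckerberg. Geometric proofs for convex hull defining formulations. \emph{Operations Research Letters}, 44:625--629, 2016.

\bibitem{gupte} A. Gupte, T. Kalinowski, F. Rigterink, and H. Waterer. Extended formulations for convex hulls of some bilinear functions. arXiv:1702.04813, 2017.

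\bibitem{barmann} A. B\"armann and O. Schneider. Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267, 2021.

\bibitem{fischetti} M. Fischetti, M. Kahr, M. Leitner, M. Monaci, and M. Ruthmair. Least cost influence propagation in (social) networks. \emph{Mathematical Programming}, 170:293--325, 2018.
\end{thebibliography}
\end{document}
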